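# Conditional Quantile Matching with Optimal Approximation Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a conditional generative model can be matched to a target domain when each covariate comes with one response and the response law may depend on the covariate arbitrarily. The goal is to come within a constant factor of the best of $N$ candidate generators, with high probability and up to a vanishing additive error. We give exact formulas for the smallest possible factor, both when the output may be any generator and when it must be a candidate. The formulas hold on every compact metric response space, for every continuous discrepancy that is convex in its second argument and vanishes exactly between equal laws.

For quantile matching, that is, for the squared 2-Wasserstein distance on a convex subset of $\mathbb R^d$, the two factors are **2 and 5**. With $n$ target observations, the additive error has the optimal order $\sqrt{\log N/n}$ in every dimension. In contrast, minimizing a scoring rule gives no finite factor. On finite response spaces, the formulas recover the factors 2 and 3 for total variation and give 2 and $2+\sqrt2$ for the squared Hellinger distance. The factors 2 and 5 remain attainable and optimal for transfer learning by linear calibration of bounded source generators.

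## 1 Introduction

Generative models fitted in data-rich source domains can supply labels to a target domain that has few. Zhang, Wilkins-Reeves, Lee and Hofleitner (2026) build their transfer learning framework, TLCQM, on this idea. They start from $K$ fitted source generators and i.i.d. target observations $\{(X_t,Y_t)\}_{t=1}^n$. At a covariate $x$, they draw independent source responses $Z^{(1)},\dots,Z^{(K)}$ and calibrate the law $G_\beta(x)$ of $\beta_0+\sum_k\beta_kZ^{(k)}$ to the target conditional law $P^{(0)}(x)$.

A natural measure of success is the quantile matching criterion of Sgouropoulos, Yao and Yastremiz (2015), applied at each covariate:
$$
\mathcal W_2(G)=\mathbb E_X\int_0^1\big[q_{P^{(0)}(X)}(\alpha)-q_{G(X)}(\alpha)\big]^2d\alpha
=\mathbb E_X\,W_2^2\big(P^{(0)}(X),G(X)\big),\tag{1}
$$
where $q_P$ is the quantile function of $P$. A single response does not reveal a quantile function, so (1) cannot be minimized directly. TLCQM minimizes the continuous ranked probability score (CRPS) instead, and its authors leave calibration in other distances as future work.

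The choice matters when no candidate is correct, because different distances then favor different candidates. Let $\rho$ be a discrepancy between laws, and put $\mathcal R_\rho(G)=\mathbb E_X\,\rho(P^{(0)}(X),G(X))$. Given candidates $G_1,\dots,G_N$, we ask for
$$
\mathcal R_\rho(\widehat G)\le\Gamma\min_{j\le N}\mathcal R_\rho(G_j)+\epsilon\qquad\text{with probability at least }1-\delta.\tag{2}
$$
We call $\Gamma$ *attainable* if, for all $N$ and $\epsilon,\delta>0$, some sample size suffices for (2) uniformly over covariate spaces, candidates and targets. Two kinds of output are of interest:

(i) *Generation:* $\widehat G$ may be any conditional generator. This is all that data augmentation requires.

(ii) *Selection:* $\widehat G$ must be one of the candidates, as when a coefficient $\widehat\beta$ is reported.

For total variation, the optimal factors are 2 and 3 (Yatracos, 1985; Bousquet, Kane and Moran, 2019). Both upper bounds rest on the triangle inequality, which is not sharp for (1).

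In this paper, we find the optimal factors for general discrepancies. Suppose a group of covariates produces responses with law $R$. The data cannot tell whether all of these covariates have conditional law $R$, or whether they have different laws that average to $R$. We show that this ambiguity is the only obstruction to (2).

Our contributions are as follows.

1. **Methodology:** We give one procedure that returns a generator and a selection for several discrepancies at once (Section 2). For scalar responses we also give an explicit selection rule that uses only sorting and isotonic regression.

2. **Theory:** Under the compactness, continuity and convexity conditions of Assumption 3.1, we characterize the attainable factors exactly (Theorems 3.3 and 3.4). We then evaluate them, obtaining 2 and 5 for (1) (Theorem 3.5).

3. **Transfer learning:** For linear calibration of bounded source generators, we prove oracle inequalities with factors 2 and 5 and show that neither can be lowered, even with two sources (Section 4).

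### 1.1 Notation

The covariate space $\mathcal X$ is any measurable space. We write $\mathcal P$ for the Borel probability laws on the response space $\mathcal Y$, with the weak topology, and $P\phi=\int\phi\,dP$. A generator is a measurable map $\mathcal X\to\mathcal P$. A *random law* $\mathbf P$ is a random element of $\mathcal P$ with finitely many values. Its mean $\mathbb E\mathbf P$ is the corresponding mixture.

We write $W_p$ for the $p$-Wasserstein distance and $\mathcal W_p=\mathcal R_{W_p^p}$. For scalar responses, $F_P$ is the distribution function of $P$, and
$$
\mathrm{CRPS}(Q,y)=\int\big[F_Q(s)-\mathbf 1\{y\le s\}\big]^2ds .
$$
The excess expected CRPS of a generator is $\Delta(G)=\mathbb E_X\int(F_{P^{(0)}(X)}-F_{G(X)})^2$, its risk in squared Cramér distance.

## 2 Proposed Framework

Algorithm 1 maintains weights on a set of comparisons between its output and the candidates. Section 2.1 defines the comparisons, and Section 2.2 explains how to monitor them from single responses. Section 2.3 gives the explicit rule for scalar responses.

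> **Algorithm 1: Conditional matching by weighted comparisons**
>
> **Input:** Target data $\{(X_t,Y_t)\}_{t=1}^n$, candidates $G_1,\dots,G_N$ with $N\ge2$, and a finite list $\mathcal L$ of discrepancies.
>
> **Step 1:** Form the set $\mathcal C$ of comparisons and let $w_1$ be uniform on $\mathcal C$. Repeat Steps 2 and 3 for $t=1,\dots,n$.
>
> **Step 2:** For any covariate $x$, define $Q_t(x)$, $u_t(x)$ and the multipliers $e_{t,c}(x,\cdot)$ by solving (7) with weights $w_t$ and laws $G_1(x),\dots,G_N(x)$.
>
> **Step 3:** Set $w_{t+1,c}\propto w_{t,c}\,e_{t,c}(X_t,Y_t)$.
>
> **Output:** The generator $\widehat Q=\frac1n\sum_tQ_t$ and, for each $\rho\in\mathcal L$, an index $\widehat j_\rho\in\arg\min_j\sum_tu^\rho_{t,j}(X_t)$.

### 2.1 Two Constants and Their Comparisons

Let $\Gamma_{\rm gen}(\rho)$ be the least $\Gamma$ such that, for every random law $\mathbf P$ and every $G\in\mathcal P$,
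$$
\mathbb E\,\rho(\mathbf P,\mathbb E\mathbf P)\le\Gamma\,\mathbb E\,\rho(\mathbf P,G).\tag{3}
$$
Let $\Gamma_{\rm sel}(\rho)$ be the least $\Gamma$ such that
$$
\sum_{k\in\mathbb Z_m}\mathbb E\,\rho(\mathbf P_k,G_{k+1})\le\Gamma\sum_{k\in\mathbb Z_m}\mathbb E\,\rho(\mathbf P_k,G_k)\tag{4}
$$
for all $m\ge2$, all $G_k\in\mathcal P$, and all random laws $\mathbf P_k$ *with a common mean*. Either constant is $\infty$ if no finite value works. Under Assumption 3.1 below, both are at least 1.

Fix $x$ and abbreviate $G_j(x)$ to $G_j$. An *action* $a=(Q,u)$ consists of a law $Q\in\mathcal P$ and, for each $\rho\in\mathcal L$, a penalty vector $u^\rho\in[0,\Gamma_{\rm sel}(\rho)]^N$. The *ordinary comparisons* are the functions
$$
\begin{aligned}
f_{\rho,j}(P,a)&=\rho(P,Q)-\Gamma_{\rm gen}(\rho)\,\rho(P,G_j),\\
f_{\rho,i,j}(P,a)&=\rho(P,G_i)-\Gamma_{\rm sel}(\rho)\,\rho(P,G_j)-u^\rho_i+u^\rho_j .
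\end{aligned}\tag{5}
$$
We omit comparisons and penalties that involve an infinite constant, and let $\bar\Gamma$ be the largest constant that remains. If $\mathcal Y=[0,1]$, we add one *CRPS comparison* for each candidate. The total number of comparisons is $J=|\mathcal C|\le3|\mathcal L|N^2$.

### 2.2 Monitoring Comparisons from One Response

An ordinary comparison $f_c$ is nonlinear in the unknown law $P$, so we bound it by a linear functional. Let $L,\omega$ be the constants in (8) below. For a $2\bar\Gamma L$-Lipschitz function $\phi_c:\mathcal Y\to[0,2\bar\Gamma L]$, put
$$
\psi_c(y)=\phi_c(y)+\max_{P\in\mathcal P}\{f_c(P,a)-P\phi_c\}-2\bar\Gamma\omega .
$$
By construction,
$$
f_c(P,a)\le P\psi_c+2\bar\Gamma\omega\qquad\text{for all }P\in\mathcal P,\tag{6}
$$
and one response estimates $P\psi_c$ without bias.

The multiplier of an ordinary comparison is $e_c=1+\eta\psi_c$, where $\eta=\min\{1/2,\sqrt{\log J/n}\}/(6\bar\Gamma L)$. The multiplier of the $j$-th CRPS comparison is
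$$
e_c(y)=\exp\{2\,\mathrm{CRPS}(Q,y)-2\,\mathrm{CRPS}(G_j,y)\}.
$$
Step 2 solves the convex problem
$$
\min_{a,\,(\phi_c)}\ \max_{y\in\mathcal Y}\ \sum_{c\in\mathcal C}w_c\,e_c(y).\tag{7}
$$
Lemma B.2 shows that its value is at most 1, so no comparison can accumulate much evidence against the output.

### 2.3 An Explicit Rule for Scalar Responses

Let $\mathcal Y=[0,1]$. Suppose each $G_j(x)$ is uniform on $M$ sorted points $z^j_1\le\dots\le z^j_M$, as when it is represented by Monte Carlo draws. For each $x$ and ordered pair $(i,j)$, compute
$$
h=\mathrm{Iso}\Big(\frac{3z^j-z^i}{2}\Big),\qquad s=\frac{h+z^i}{2},
$$
where $\mathrm{Iso}$ is the Euclidean projection onto nondecreasing vectors.

Define $T_{ij}(x,\cdot)$ as follows. Its derivative interpolates the points $(s_k,\,h_k-z^i_k)$ linearly and is constant beyond the extreme knots. Its additive constant is fixed by $\sum_kT_{ij}(x,s_k)=\sum_k(s_k-z^i_k)^2$. The selection rule is
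$$
\widehat j_{\rm iso}\in\arg\min_i\ \max_j\ \frac1n\sum_{t=1}^nT_{ij}(X_t,Y_t).
$$
After sorting, it takes $O(nN^2M)$ arithmetic operations with the pool-adjacent-violators algorithm.

## 3 Theoretical Analysis

This section compares score minimization with Algorithm 1 and shows that the factors of the latter are optimal. All proofs are in Appendix B.

### 3.1 Assumptions

The candidates are fixed. If they are fitted on data independent of the target sample, all statements hold conditionally on those data.

**Assumption 3.1.**

(a) $\mathcal Y$ is a compact metric space with at least two points and diameter at most 1.

(b) Each discrepancy $\rho:\mathcal P^2\to[0,1]$ is continuous and is convex in its second argument. Moreover, $\rho(P,Q)=0$ if and only if $P=Q$.

The two bounds by 1 are normalizations. We fix $L\ge1$ and $\omega\in[0,1]$ such that every $\rho\in\mathcal L$ satisfies
$$
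|\rho(P,Q)-\rho(P',Q)|\le\omega+L\,W_1(P,P')\qquad\text{for all }P,P',Q\in\mathcal P.\tag{8}
$$
By uniform continuity, every $\omega>0$ admits such an $L$. For $W_p^p$ one can take $\omega=0$ and $L=p$, since the cost is $p$-Lipschitz in each argument.

### 3.2 Score Minimization

**Proposition 3.2.** *Let $S(G,y)$ be any real-valued score and let $\Gamma<\infty$. There are a target with responses in $\{0,1\}$ and two candidates such that*
$$
\mathbb E\,S(G_1(X),Y)\le\mathbb E\,S(G_2(X),Y)\qquad\text{but}\qquad\mathcal W_p(G_1)>\Gamma\,\mathcal W_p(G_2)\ \text{ for all }1\le p<\infty.
$$
*If $S$ is strictly proper, the first inequality is strict.*

This covers CRPS and kernel scores. It also covers any Wasserstein or Sinkhorn distance from $G(X)$ to the point mass at $Y$.

### 3.3 The Optimal Factors

**Theorem 3.3 (Upper bounds).** *Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies the following for every $\rho\in\mathcal L$, whenever the factor shown is finite:*
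$$
\mathcal R_\rho(\widehat Q)\le\Gamma_{\rm gen}(\rho)\min_j\mathcal R_\rho(G_j)+\epsilon_n,\qquad
\mathcal R_\rho(G_{\widehat j_\rho})\le\Gamma_{\rm sel}(\rho)\min_j\mathcal R_\rho(G_j)+\epsilon_n,
$$
*where*
$$
\epsilon_n=\underbrace{22\,\bar\Gamma L\sqrt{\frac{\log(2J/\delta)}{n}}}_{\textbf{Statistical error}}+\underbrace{2\bar\Gamma\omega}_{\textbf{Continuity error}}.
$$
*If $\mathcal Y=[0,1]$, then also $\mathbb E\,\Delta(\widehat Q)\le\min_j\Delta(G_j)+\frac{\log J}{2n}$.*

- **Statistical error:** This term does not involve the covariate space. For $W_p^p$ it does not involve the dimension of $\mathcal Y$ either.
- **Continuity error:** This term is zero for $W_p^p$. In general it can be made arbitrarily small at the price of a larger $L$.

**Theorem 3.4 (Lower bounds).** *Suppose Assumption 3.1 holds and $X$ is uniform on $[0,1)$.*

*(a) If $0\le\Gamma<\Gamma_{\rm gen}(\rho)$, there are two candidates and $\epsilon_0>0$ with the following property. For every $n$ and every randomized procedure, some target gives*
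$$
\mathcal R_\rho(\widehat G)>\Gamma\min_j\mathcal R_\rho(G_j)+\epsilon_0
$$
*with probability at least $1/3$.*

*(b) If $0\le\Gamma<\Gamma_{\rm sel}(\rho)$, let $m$ be the length of a cycle that violates (4). The same conclusion holds for selection procedures, with $m$ candidates and probability at least $2/(3m)$.*

Thus a finite $\Gamma\ge0$ is attainable for generation if and only if $\Gamma\ge\Gamma_{\rm gen}(\rho)$. It is attainable for selection if and only if $\Gamma\ge\Gamma_{\rm sel}(\rho)$.

### 3.4 Values of the Factors

**Theorem 3.5.** *Let $\mathcal Y$ satisfy Assumption 3.1(a).*

*(a) The factors take the following values.*

| Discrepancy | Response space | $\Gamma_{\rm gen}$ | $\Gamma_{\rm sel}$ |
|---|---|---|---|
| $W_2^2$, and sliced $W_2^2$ | convex subset of $\mathbb R^d$ | $2$ | $5$ |
| $W_1$ (total variation if the metric is discrete) | any | $2$ | $3$ |
| Squared Hellinger | finite | $2$ | $2+\sqrt2$ |
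| Squared Cramér | interval | $1$ | $1$ |
| Squared maximum mean discrepancy, continuous characteristic kernel | any | $1$ | $1$ |

*In each row, cycles of length two determine $\Gamma_{\rm sel}$.*

*(b) Let $\rho$ be the optimal transport cost of a continuous $\ell:\mathcal Y^2\to[0,1]$ that vanishes exactly on the diagonal. Then $\Gamma_{\rm gen}(\rho)$ is the least $\Gamma$ such that*
$$
\mathbb E\,\ell(\xi,\xi')\le\Gamma\,\mathbb E\,\ell(\xi,z)\qquad\text{for all i.i.d. }\xi,\xi'\text{ in }\mathcal Y\text{ and all }z\in\mathcal Y.\tag{9}
$$
*On a convex subset of $\mathbb R^d$, this gives $\Gamma_{\rm gen}(W_p^p)=\max\{2,2^{p-1}\}$ for $1\le p<\infty$.*

Inequality (9) compares the limiting risk of the nearest neighbor rule with the Bayes risk (Cover and Hart, 1967; Gneiting, 2012). The factor 2 for total variation is therefore the Cover–Hart constant of the zero-one loss.

The explicit rule also attains the optimal selection factor.

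**Proposition 3.6.** *In the setting of Section 2.3, with probability at least $1-\delta$,*
$$
\mathcal W_2(G_{\widehat j_{\rm iso}})\le5\min_j\mathcal W_2(G_j)+8\sqrt{\frac{\log(2N^2/\delta)}{n}}.
$$

The next result shows that the additive error has the right order. It also shows that the factors 2 and 5 persist in two other sampling models.

**Proposition 3.7.**

*(a) Let $\mathcal Y=[0,1]$ and $1\le p<\infty$. For all $N\ge2$ and $n$, there are $N$ candidates such that every procedure has*
$$
\mathbb E\,\mathcal W_p(\widehat G)\ge2^{-p-3}\min\Big\{1,\sqrt{\lfloor\log_2N\rfloor/n}\Big\}
$$
*for some target whose conditional law is one of the candidates.*

*(b) For $W_2^2$ on $[0,1]$, no factor below 2 is attainable for generation and none below 5 for selection, even if each covariate comes with any fixed number of conditionally independent responses.*

*(c) The same two lower bounds hold for $W_2^2$ without covariates, on sets of bounded diameter in $\mathbb R^d$, if the sample size may not depend on $d$.*

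## 4 Case Study: Linear Calibration of Source Generators

We return to the family $G_\beta$ of Section 1. Suppose the fitted source responses lie in $[-1,1]$. For some $B\ge1$, let $\Theta=\{\beta\in\mathbb R^{K+1}:\|\beta\|_1\le B\}$ and suppose the target response lies in $[-B,B]$.

**Theorem 4.1.** *In this setting, let $n\ge2$ and $r_n=\sqrt{(K\log n+\log(1/\delta))/n}$.*

*(a) Algorithm 1, run on a finite grid in $\Theta$, returns $\widehat Q$ and $\widehat\beta$ such that, with probability at least $1-\delta$,*
$$
\begin{aligned}
\mathcal W_2(\widehat Q)&\le2\inf_{\beta\in\Theta}\mathcal W_2(G_\beta)+CB^2r_n,\\
\mathcal W_2(G_{\widehat\beta})&\le5\inf_{\beta\in\Theta}\mathcal W_2(G_\beta)+CB^2r_n,\\
\mathcal W_1(\widehat Q)&\le2\inf_{\beta\in\Theta}\mathcal W_1(G_\beta)+CBr_n .
\end{aligned}
$$
*In addition, $\mathbb E\,\Delta(\widehat Q)\le\inf_{\beta\in\Theta}\Delta(G_\beta)+CBK\log n/n$. Here $C$ is an absolute constant.*

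*(b) With a coarser grid, the two bounds on $\mathcal W_2$ hold with $r_n=(\log(2K)/n)^{1/3}+\sqrt{\log(1/\delta)/n}$.*

*(c) Already for $K=2$, neither factor in the bounds on $\mathcal W_2$ can be lowered for any procedure, even with $\delta=1/4$ and an arbitrary additive error that vanishes uniformly over targets.*

Three points relate this theorem to the analysis of Zhang et al. (2026).

- **Transfer bias:** Consider a loss that is 1-Lipschitz in the response. Drawing labels from $\widehat Q$ instead of the target changes the risk of every predictor by at most $\mathcal W_1(\widehat Q)$. The bias is thus of order $\inf_\beta\mathcal W_1(G_\beta)$, whereas their bound for general losses has $\inf_\beta\sqrt{\Delta(G_\beta)}$. We always have $\mathcal W_1\le\sqrt{2B\Delta}$, and $\mathcal W_1=\Delta$ for deterministic responses. The new bias is therefore never of larger order and can be quadratically smaller. The generator $\widehat Q$ also retains a fast CRPS rate, in expectation.

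- **Source estimation error:** Let $\varepsilon_k^2$ be the expected $W_2^2$ distance between the fitted and true $k$-th sources at a target covariate. Couple each pair optimally and apply Minkowski's inequality. This shows that passing to the true sources changes $\mathcal W_2(G_\beta)^{1/2}$ by at most $\sum_{k\ge1}|\beta_k|\varepsilon_k$.

- **Monte Carlo error:** If the generators can only be sampled, regard $M$ draws of the source vector as part of the covariate and use empirical laws as candidates. Their expected $W_1$ error is at most $B/\sqrt M$, so each bound changes by $O(B^2/\sqrt M)$.

## 5 Discussion

The optimal factors for conditional matching are determined by inequalities (3) and (4), which involve neither covariates nor data. For quantile matching they equal 2 and 5. Allowing the synthetic labels to leave the calibrated family therefore gives a strict worst-case improvement over reporting any coefficient.

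Our results have three main limitations. First, they are worst-case, high-probability statements for compact response spaces, and they do not rule out smaller factors under smoothness in a low-dimensional covariate. Second, we make no claim that (7) can be solved efficiently in general, and both procedures enumerate the candidates. Third, we have not evaluated $\Gamma_{\rm sel}(W_p^p)$ for $p\notin\{1,2\}$, or either factor for Sinkhorn divergences.

## Appendix A: Other Related Work

**Hypothesis selection:** The closest work is that of Bousquet, Kane and Moran (2019) on total variation. They show that the classical factor 3 (Yatracos, 1985; Devroye and Lugosi, 2001) is optimal for selection. They also attain the factor 2 with unrestricted outputs, matching a lower bound of Chan et al. (2014). Bousquet et al. (2021) attain it with nearly optimal sample size. Our lower bounds use the collision argument of this literature, and the rule in Section 2.3 has the form of Yatracos's estimator.

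Constant-factor bounds for other losses, including $W_1$ and Hellinger, appear in Baraud, Birgé and Sart (2017) and Baraud (2021). The value $2+\sqrt2$ appears as a lower bound for robust Hellinger testing in Modak, Balakrishnan and Suresh (2025). We are not aware of earlier versions of the general characterization or of the optimal factors for $W_2^2$.

**Matching generative models:** Bellemare et al. (2017) point out that sample Wasserstein objectives have biased gradients. Park, Moon and Kim (2026) study minimax rates for learning the conditional law itself in Wasserstein distance. Kernel-based comparison of conditional generators is studied in arXiv:2612.17659.

**Proof techniques:** Algorithm 1 follows the pattern of approachability (Blackwell, 1956), including its partial monitoring version (Perchet, 2011), and of defensive forecasting (Chernov and Vovk, 2009). Its weight update is that of Cesa-Bianchi, Mansour and Stoltz (2007). Fast aggregation under CRPS alone is due to V'yugin and Trunov (2019). The penalties $u$ come from Rockafellar's (1966) construction for cyclically monotone sets.

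The bound $\Gamma_{\rm gen}(W_2^2)\le2$ is the known fact that a mixture is a 2-approximate barycenter; see von Lindheim (2023). The vector $h$ in Section 2.3 is a one-dimensional metric extrapolation in the sense of Gallouët, Natale and Todeschi (2025). The grid for Theorem 4.1 comes from Maurey's sampling argument.

## Appendix B: Proofs

### B.1 Proof of Proposition 3.2

Identify a Bernoulli law with its mean, so that $W_p^p(a,b)=|a-b|$. Put $D(a,b)=\mathbb E_{Y\sim a}[S(b,Y)-S(a,Y)]$. If $D(a,b)\le0$ for some $a\ne b$, take the constant target $a$, with $G_1=b$ and $G_2=a$.

Otherwise $D>0$ off the diagonal. With $g(b)=S(b,1)-S(b,0)$, we have
$$
D(a,b)+D(b,a)=(b-a)\big(g(a)-g(b)\big).
$$
Summing over consecutive points of $\{0,1/m,\dots,1\}$ gives $H/m$, where $H=g(0)-g(1)>0$. Hence some consecutive pair satisfies $D(a,b)\le H/m^2$.

For large $m$, let $\theta=2H/(m^2D(0,1))$ and use two covariate values. At the first, which has probability $\theta$, the target, $G_1$ and $G_2$ are $0,0,1$. At the second they are $a,b,a$. The excess score of $G_1$ is at most $H/m^2$, and that of $G_2$ is $2H/m^2$. However, $\mathcal W_p(G_1)/\mathcal W_p(G_2)=(1-\theta)/(m\theta)\to\infty$. ∎

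### B.2 Proof of Theorem 3.3

In the two lemmas, $x$ is fixed.

**Lemma B.1.** *For every $R\in\mathcal P$ there is an action $a=(R,u)$ with two properties. First, $\mathbb Ef_c(\mathbf P,a)\le0$ for every ordinary comparison and every random law with mean $R$. Second, $Re_c\le1$ for every CRPS comparison.*

*Proof.* For $f_{\rho,j}$, the claim is (3).

For $f_{\rho,i,j}$, write $\Gamma=\Gamma_{\rm sel}(\rho)$ and give the directed edge $i\to j$ the weight
$$
F_{ij}=\sup_{\mathbf P:\,\mathbb E\mathbf P=R}\mathbb E\big[\rho(\mathbf P,G_i)-\Gamma\rho(\mathbf P,G_j)\big]\ \ge-\Gamma .
$$
Every closed walk has total weight at most 0, by (4) applied to the reversed walk. Let $u_i^\rho$ be the supremum of the weights of all walks starting at $i$, including the empty walk. Any walk can be closed by adding one edge, so $0\le u_i^\rho\le\Gamma$. Prepending an edge gives $u_i^\rho\ge F_{ij}+u_j^\rho$, which is the claim.

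For a CRPS comparison, let $D=\int_0^1(F_R-F_{G_j})^2$ and $Y\sim R$. The variable
$$
\mathrm{CRPS}(R,Y)-\mathrm{CRPS}(G_j,Y)=\int_0^1(F_R^2-F_{G_j}^2)-2\int_Y^1(F_R-F_{G_j})
$$
has mean $-D$. It lies in an interval of length at most $2\int_0^1|F_R-F_{G_j}|\le2\sqrt D$. Hoeffding's lemma gives $Re_c\le\exp(-2D+2D)=1$. ∎

**Lemma B.2.** *For every probability vector $w$, the value of (7) is at most 1. A minimizer can be chosen as a Borel function of $(w,G_1,\dots,G_N)$.*

*Proof.* The variables $(a,\phi)$ range over a compact, convex, metrizable set, by the Prokhorov and Arzelà–Ascoli theorems. The objective is jointly continuous in these variables and in $(w,G_1,\dots,G_N)$. The measurable maximum theorem therefore gives a Borel minimizer (Aliprantis and Border, 2006, Theorem 18.19).

Let an opponent choose $R\in\mathcal P$ and, for each ordinary comparison $c$, the distribution of a random law $\mathbf P_c$. Write $\bar P_c=\mathbb E\mathbf P_c$ and define the payoff
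$$
\sum_{c\ \rm ordinary}w_c\Big\{1+\eta\big[\mathbb Ef_c(\mathbf P_c,a)-(\bar P_c-R)\phi_c-2\bar\Gamma\omega\big]\Big\}+\sum_{c\ \rm CRPS}w_c\,Re_c.\tag{10}
$$
Its supremum over the opponent's choices is the objective in (7).

The payoff is continuous and convex in $(a,\phi)$ on a compact convex set, and it is affine in the opponent's choice on a convex set. Under these conditions, Fan's (1953) minimax theorem allows the minimum and supremum to be exchanged. So it suffices to make (10) at most 1 for each fixed choice of the opponent.

Take $a$ from Lemma B.1. By Kantorovich–Rubinstein duality, there is an admissible $\phi_c$ with
$$
(\bar P_c-R)\phi_c=2\bar\Gamma L\,W_1(\bar P_c,R).
$$
Let $\kappa$ be the Markov kernel of an optimal $W_1$ coupling from $\bar P_c$ to $R$. Then $\mathbf P_c\kappa$ is a random law with mean $R$. Coupling $\mathbf P_c$ to $\mathbf P_c\kappa$ through $\kappa$ gives
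$$
\mathbb E\,W_1(\mathbf P_c,\mathbf P_c\kappa)\le W_1(\bar P_c,R).
$$
By (5), (8) and Lemma B.1,
$$
\mathbb Ef_c(\mathbf P_c,a)\le\mathbb Ef_c(\mathbf P_c\kappa,a)+2\bar\Gamma\omega+2\bar\Gamma L\,W_1(\bar P_c,R)\le2\bar\Gamma\omega+(\bar P_c-R)\phi_c .
$$
Each square bracket in (10) is thus nonpositive, and each CRPS term satisfies $Re_c\le1$. ∎

*Proof of the theorem.* Since $|f_c|\le2\bar\Gamma$, we have $|\psi_c|\le A:=6\bar\Gamma L$. In particular, all multipliers are positive. By Lemma B.2, the sum $\sum_c\prod_{s\le t}e_{s,c}(X_s,Y_s)$ is nonincreasing in $t$, and it equals $J$ at $t=0$. Therefore
$$
\sum_{t=1}^n\log e_{t,c}(X_t,Y_t)\le\log J\qquad\text{for every }c\in\mathcal C.\tag{11}
$$

**CRPS.** The generator $Q_t$ depends only on earlier observations. Taking expectations in (11) gives $\frac1n\sum_t\mathbb E\Delta(Q_t)\le\Delta(G_j)+\log J/(2n)$. Convexity of $\Delta$ yields the bound for $\widehat Q$.

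**Concentration.** If $n<4\log J$, then $\epsilon_n\ge1$ and the other bounds are trivial. Otherwise, (11) and the inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give, for each ordinary comparison,
$$
\sum_t\psi_{t,c}(X_t,Y_t)\le\frac{\log J}{\eta}+\eta nA^2=2A\sqrt{n\log J}.
$$
Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ observations, and put $\tau=\sqrt{\log(2J/\delta)/n}$. Apply the Azuma–Hoeffding inequality and a union bound over at most $2J$ events. With probability at least $1-\delta$, for all ordinary $c$ and all $\rho,i,j$,
$$
\frac1n\sum_t\mathbb E_{t-1}\psi_{t,c}(X_t,Y_t)\le(2+\sqrt2)A\tau,\tag{12}
$$
$$
\frac1n\sum_t\mathbb E_{t-1}(u^\rho_{t,i}-u^\rho_{t,j})(X_t)\le\frac1n\sum_t(u^\rho_{t,i}-u^\rho_{t,j})(X_t)+\sqrt2\,\bar\Gamma\tau.\tag{13}
$$
Now use (6) with $P=P^{(0)}(x)$ and $a=a_t(x)=(Q_t(x),u_t(x))$, and integrate over $x$. Together with (12), this gives
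$$
\frac1n\sum_t\mathbb E_Xf_c\big(P^{(0)}(X),a_t(X)\big)\le(2+\sqrt2)A\tau+2\bar\Gamma\omega.\tag{14}
$$

**Generation.** Take $c=(\rho,j)$ in (14). Convexity gives $\mathcal R_\rho(\widehat Q)\le\frac1n\sum_t\mathcal R_\rho(Q_t)$, and the first bound follows.

**Selection.** Take $c=(\rho,\widehat j_\rho,j)$ in (14). For $i=\widehat j_\rho$, the empirical average in (13) is nonpositive. Adding (13) and (14) proves the second bound, since $6(2+\sqrt2)+\sqrt2<22$. ∎

### B.3 Proof of Theorem 3.4

**Random targets.** Divide $[0,1)$ into $m$ equal regions and each region into $T$ equal cells. Assign to each region a random law, all with the same mean $R$. On each cell, let the target conditional law be an independent copy of the random law of its region.

If no two observed covariates share a cell, then, averaging over the target, the responses are i.i.d. with law $R$ given the covariates. The law of the data is therefore within $n^2/T$ in total variation of the *reference law*, under which $Y\sim R$ is independent of $X$.

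Below, $o(1)$ refers to $T\to\infty$ with $n$ fixed and is uniform over procedures. A lower bound on the failure probability under a random target also holds for some realization of that target.

**(a)** Choose $\mathbf P$ with mean $R$, and $G\in\mathcal P$, such that
$$
\mathbb E\rho(\mathbf P,R)-\Gamma\,\mathbb E\rho(\mathbf P,G)=4\gamma>0 .
$$
The candidates are the constant generators $R$ and $G$. There is $C\ge1$ such that
$$
|\rho(P,Q)-\rho(P,R)|\le\gamma+C\rho(R,Q)\qquad\text{for all }P,Q.
$$
Indeed, on the compact set where the left side is at least $\gamma$, we have $Q\ne R$, so $\rho(R,Q)$ is bounded away from zero.

Put $\epsilon_0=\gamma/C$ and $\mathcal E=\{\int_0^1\rho(R,\widehat G(x))\,dx\le\epsilon_0\}$. Under the reference law the best risk is zero, so the procedure fails outside $\mathcal E$. If this has probability at least $1/3$, we are done.

Otherwise, use the random target with $m=1$ and random law $\mathbf P$. Then $\mathcal E$ has probability at least $2/3-o(1)$, and on $\mathcal E$ we have $\mathcal R_\rho(\widehat G)\ge\mathcal R_\rho(R)-2\gamma$. By the law of large numbers over cells, $\mathcal R_\rho(R)-\Gamma\mathcal R_\rho(G)\to4\gamma$ in probability. Since $\epsilon_0\le\gamma$, the procedure fails with probability at least $2/3-o(1)$.

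**(b)** Take a cycle that violates (4), and put
$$
a=\frac1m\sum_k\mathbb E\rho(\mathbf P_k,G_k),\qquad b=\frac1m\sum_k\mathbb E\rho(\mathbf P_k,G_{k+1}),\qquad\epsilon_0=\frac{b-\Gamma a}{2}>0.
$$
Let candidate $i\in\mathbb Z_m$ equal $G_{i+r}$ on region $r\in\mathbb Z_m$. Under the reference law, some index $s+1$ is selected with probability at least $1/m$.

Use the random target that assigns $\mathbf P_{s+r}$ to region $r$. Index $s+1$ is still selected with probability at least $1/m-o(1)$. Its risk converges in probability to $b$, while the risk of candidate $s$ converges to $a$. The failure probability is therefore at least $1/m-o(1)$. ∎

### B.4 Proof of Theorem 3.5

**A coupling.** Let $\rho$ be a transport cost. Suppose $\mathbf P=P_I$ for a finite random index $I$, and let $R=\mathbb E\mathbf P$. Given $G,G'\in\mathcal P$, construct the following variables.

1. Draw $Z\sim G$ and two copies $I,\widetilde I$ of the index, all independently.
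2. Given these, draw $Y$ and $\widetilde Y$ independently. Use the conditional laws given $Z$ in optimal couplings of $(P_I,G)$ and $(P_{\widetilde I},G)$, respectively.
3. Since $Y\sim R$, draw $Z'$ from $Y$ through an optimal coupling of $(R,G')$.

Given $Z$, the variables $Y$ and $\widetilde Y$ are i.i.d., and $\widetilde Y$ is independent of $(Y,Z')$. Given $\widetilde I=i$, we have $\widetilde Y\sim P_i$, $Y\sim R$ and $Z'\sim G'$. Hence
$$
\mathbb E\rho(\mathbf P,R)\le\mathbb E\ell(\widetilde Y,Y),\qquad\mathbb E\rho(\mathbf P,G')\le\mathbb E\ell(\widetilde Y,Z'),\qquad\mathbb E\rho(\mathbf P,G)=\mathbb E\ell(Y,Z).\tag{15}
$$

**Part (b).** Applying (9) conditionally on $Z$ in (15) gives (3). Conversely, (3) with $\mathbf P=\delta_\xi$ and $G=\delta_z$ gives (9) for finitely supported $\xi$, and then for all $\xi$ by continuity.

For $W_p^p$, consider the linear map that sends a function $g(\xi)$ to $g(\xi)-g(\xi')$. Its norm is at most $2$, $\sqrt2$ and $2$ on $L_1$, $L_2$ and $L_\infty$, respectively. By Riesz–Thorin interpolation, its norm on $L_p$ is at most $2^{\max\{1/p,\,1-1/p\}}$. Apply this to $g(\xi)=\langle\theta,\xi-z\rangle$, take $p$-th powers, and average over unit vectors $\theta$. This proves (9) with $\Gamma=\max\{2,2^{p-1}\}$.

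If $\xi$ is uniform on two points with midpoint $z$, the ratio in (9) is $2^{p-1}$. If $\xi$ equals a fixed other point with probability $\lambda$ and equals $z$ otherwise, the ratio is $2(1-\lambda)$. So the constant is sharp.

**Selection for $W_2^2$: upper bound.** Let $\mu=\mathbb E[Y\mid Z]$ and $\sigma^2=\mathbb E|Y-\mu|^2\le\mathbb E|Y-Z|^2$. By conditional independence,
$$
\mathbb E|\widetilde Y-Z'|^2=\sigma^2+\mathbb E|\mu-Z'|^2\le3\sigma^2+2\,\mathbb E|Y-Z'|^2 .
$$
With (15), this gives
$$
\mathbb E\,W_2^2(\mathbf P,G')\le3\,\mathbb E\,W_2^2(\mathbf P,G)+2\,W_2^2(R,G').
$$
For a cycle with common mean $R$, write $r_k=\mathbb E\rho(\mathbf P_k,G_k)$. Transport costs are convex, so $\rho(R,G_k)\le r_k$. The left side of (4) is then at most $\sum_k(3r_k+2r_{k+1})=5\sum_kr_k$.

**Selection for $W_2^2$: lower bound.** We work on the real line and then rescale into a segment of $\mathcal Y$. Fix an integer $M\ge2$ and define two laws:

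- $G_1$ puts mass $1/M$ on each of $2,6,\dots,4M-2$.
- $G_2$ puts mass $1/M$ on each of $4,8,\dots,4M-4$, and mass $1/(2M)$ on each of $1$ and $4M-1$.

Let $\mathbf P_1$ be $G_1$ shifted by a uniform random sign $\pm1$. Let $\mathbf P_2$ be $G_2$ with its interior atoms shifted by a uniform random sign. Both have as their mean the uniform law on $\{1,3,\dots,4M-1\}$, and $r_1,r_2\le1$.

At almost every quantile level in $(\frac1{2M},1-\frac1{2M})$, the quantiles of $G_1$ and $G_2$ differ by exactly 2. After either shift they differ by 1 or 3, with equal probability. Both terms on the left of (4) are therefore at least $5(1-1/M)$. Letting $M\to\infty$ gives $\Gamma_{\rm sel}\ge5$.

**Sliced $W_2^2$.** Projection commutes with mixing, so (3) and (4) can be averaged over directions. For laws on a segment, the sliced discrepancy equals $W_2^2/d$, so the same examples apply.

**$W_1$.** The triangle inequality gives (9) with $\Gamma=2$, and the example with ratio $2(1-\lambda)$ shows that this is sharp. For selection, passing through $G_k$ and $R$ gives $\mathbb E\,W_1(\mathbf P_k,G_{k+1})\le2r_k+r_{k+1}$. Hence $\Gamma_{\rm sel}\le3$.

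For the lower bound, use Bernoulli laws on two points of $\mathcal Y$, with $G_1=\frac12-\tau$ and $G_2=\frac12+\tau$. Let $\mathbf P_1=1$ with probability $2\tau/(1+2\tau)$ and $\mathbf P_1=G_1$ otherwise. Let $\mathbf P_2$ be its mirror image. Both have mean $\frac12$, and the ratio in (4) is $(3-2\tau)/(1+2\tau)\to3$ as $\tau\to0$.

**Squared Hellinger: upper bounds.** Here $\rho(P,Q)=\frac12\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$, and we argue for each $y$ separately. Put $r=\sqrt{R(y)}$, $\alpha=\mathbb E\sqrt{\mathbf P(y)}\in[0,r]$ and $v=\sqrt{G(y)}$. Then
$$
\mathbb E\big(\sqrt{\mathbf P(y)}-v\big)^2=r^2-2\alpha v+v^2\ge r^2-\alpha^2 .
$$
At $v=r$ the left side is $2r(r-\alpha)\le2(r^2-\alpha^2)$. This proves $\Gamma_{\rm gen}\le2$.

In the same notation, (4) with $\Gamma=2+\sqrt2$ follows from
$$
\sum_k2v_k(\alpha_k-\alpha_{k-1})\le(1+\sqrt2)\sum_k(r^2-2\alpha_kv_k+v_k^2).
$$
Both sides are affine in $(\alpha_k)$, so we may assume that each $\alpha_k$ is $0$ or $r$. A term on the left can be positive only if $(\alpha_{k-1},\alpha_k)=(0,r)$, and it then equals $2rv_k$. Such pairs of indices are disjoint. Each contributes at least $r^2+(r-v_k)^2$ to the sum on the right, whose terms are nonnegative. Finally,
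$$
2rv\le(1+\sqrt2)\big[r^2+(r-v)^2\big],
$$
because the difference equals $(1+\sqrt2)(v-\sqrt2\,r)^2$.

**Squared Hellinger: lower bounds.** For Bernoulli laws with means $\tau a$ and $\tau b$, we have $2\rho/\tau\to(\sqrt a-\sqrt b)^2$ as $\tau\to0$. In units of $\tau$, take $\mathbf P_1=1$, $G_1=2$ and $G_2=0$. Let $\mathbf P_2=1/\lambda$ with probability $\lambda$ and $\mathbf P_2=0$ otherwise.

Send $\tau\to0$ and then $\lambda\to0$. The ratio in (4) tends to $(1+3)/((\sqrt2-1)^2+1)=2+\sqrt2$. The ratio in (3) for $(\mathbf P_2,G_2)$ tends to 2.

**The last two rows.** These discrepancies are squared Hilbert distances between affine images of the laws. Hence $\mathbb E\rho(\mathbf P,G)=\mathbb E\rho(\mathbf P,R)+\rho(R,G)$, which gives (3) and (4) with $\Gamma=1$. ∎

### B.5 Proof of Proposition 3.6

Fix $x,i,j$, and write $z=z^i$, $g=z^j$, $v=(3g-z)/2$ and $T=T_{ij}(x,\cdot)$. We first show that every law $P$ on $[0,1]$ satisfies
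$$
PT\le W_2^2(P,G_i)\le3\,W_2^2(P,G_j)+2\,PT.\tag{16}
$$
Regard vectors as step functions in $L_2(0,1)$, and let $q=q_P$.

Both $h$ and $z$ are nondecreasing. So the increments of $h-z$ are at most twice those of $s$ in absolute value, and $T'$ is well defined and 2-Lipschitz. Since $T'(s_k)=2(s_k-z_k)=2(h_k-s_k)$, Taylor's inequality gives
$$
(s_k-z_k)^2-(y-h_k)^2\le T(y)-T(s_k)\le(y-z_k)^2-(s_k-z_k)^2 .
$$
Substitute $y=q(\alpha)$ on the $k$-th block and integrate. By the normalization of $T$,
$$
\tfrac12\|h-z\|^2-\|q-h\|^2\le PT\le\|q-z\|^2.\tag{17}
$$
This proves the first inequality in (16).

The block averages of $q$ are nondecreasing, so the projection property of $h$ gives $\|q-v\|^2\ge\|q-h\|^2+\|h-v\|^2$. Young's inequality gives $\|v-z\|^2\le3\|v-h\|^2+\frac32\|h-z\|^2$. Expanding squares and using these two bounds,
$$
\|q-z\|^2-3\|q-g\|^2=\tfrac23\|v-z\|^2-2\|q-v\|^2\le\|h-z\|^2-2\|q-h\|^2 .
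$$
By (17), the last expression is at most $2PT$. This completes the proof of (16).

Taking $P=\delta_y$ in (16) shows that $T(y)\in[-3/2,1]$ for $y\in[0,1]$. By Hoeffding's inequality, with probability at least $1-\delta$, all sample means $\widehat T_{ij}$ are within $e=\frac52\sqrt{\log(2N^2/\delta)/(2n)}$ of their expectations.

Let $j_*$ minimize $\mathcal W_2(G_j)$, and write $\widehat j=\widehat j_{\rm iso}$. On this event, the definition of $\widehat j$ and the first inequality in (16) give
$$
\mathbb E_{X,Y}T_{\widehat jj_*}\le\max_j\widehat T_{\widehat jj}+e\le\max_j\widehat T_{j_*j}+e\le\mathcal W_2(G_{j_*})+2e .
$$
The second inequality in (16) now yields $\mathcal W_2(G_{\widehat j})\le5\mathcal W_2(G_{j_*})+4e$. ∎

### B.6 Proof of Proposition 3.7

**(a)** Let $X$ be uniform on $D=\lfloor\log_2N\rfloor$ points and put $\tau=\frac18\min\{1,\sqrt{D/n}\}$. For $\sigma\in\{\pm1\}^D$, let $G_\sigma(x)$ be Bernoulli with mean $\frac12+\sigma_x\tau$. Repeat candidates if $2^D<N$.

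Changing one sign changes the law of the sample by at most $16n\tau^2/D\le\frac14$ in Kullback–Leibler divergence. By Pinsker's inequality, the change in total variation is at most $\frac12$. For any law $Q$, the triangle inequality shows that its $W_p^p$ distances to the two Bernoulli laws sum to at least $2^{1-p}\cdot2\tau$. Averaging over $\sigma$ and $x$, as in Assouad's lemma, gives expected risk at least $2^{-p}\tau$.

**(b)** Let $r$ be the number of responses per covariate. Start from finitely supported examples $(\mathbf P_1,G_1,\mathbf P_2,G_2)$ from Section B.4 that violate the proposed factor. For generation, these are $(R,R,\mathbf P,G)$.

Replace every law $P$ by $P^\theta=(1-\theta)\delta_0+\theta P$. By the quantile formula, this multiplies every $W_2^2$ by $\theta$. Since the means agree,
$$
\mathbb E(\mathbf P_1^\theta)^{\otimes r}-\mathbb E(\mathbf P_2^\theta)^{\otimes r}=O(\theta^2).
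$$
Let $\mathcal M$ be the convex hull of the laws $P^{\otimes r}$, where $P$ ranges over laws on the finite set of atoms in use. The difference above is parallel to the affine hull of $\mathcal M$, and $\mathcal M$ has nonempty relative interior. So there are $\lambda=O(\theta^2)$ and $M_1,M_2\in\mathcal M$ such that
$$
(1-\lambda)\,\mathbb E(\mathbf P_1^\theta)^{\otimes r}+\lambda M_1=(1-\lambda)\,\mathbb E(\mathbf P_2^\theta)^{\otimes r}+\lambda M_2 .
$$
With probability $\lambda$, replace $\mathbf P_k^\theta$ by a random law that represents $M_k$. The two modified random laws produce the same distribution of $r$ responses, and every expected discrepancy changes by $O(\theta^2)$. For small $\theta$, the proof of Theorem 3.4(b) now gives the selection bound.

For generation, take $\epsilon_0=\theta^2$ and form a random target from each modified random law. The following statements hold with probability $1-o(1)$ over the targets.

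- Under the first target, $\mathcal W_2(R^\theta)=O(\theta^2)$. By the triangle inequality, success implies the event $\mathcal E=\{\int W_2^2(R^\theta,\widehat G(x))\,dx\le C\theta^2\}$, for a constant $C$ independent of $\theta$.
- Under the second target, $\mathcal W_2(G^\theta)\le\theta\,\mathbb EW_2^2(\mathbf P,G)+O(\theta^2)$. On $\mathcal E$ we have $\mathcal W_2(\widehat G)\ge\theta\,\mathbb EW_2^2(\mathbf P,R)-O(\theta^{3/2})$, which is a failure for small $\theta$.

The event $\mathcal E$ has the same probability under both targets, up to $o(1)$. One of the two failure probabilities is therefore at least $\frac12-o(1)$.

**(c)** Use the construction of Section B.3 with responses in $[0,1]$. Encode an observation in cell $l$ as $(\mathbf e_l,Y)\in\mathbb R^{mT+1}$, where $\mathbf e_l$ is a standard basis vector. These points have diameter at most $\sqrt3$.

All targets and candidates give equal mass to every cell. In a coupling of two of them, the mass leaving a cell therefore equals the mass entering it. Moving between cells costs at least 2 per unit, while rematching this mass within cells costs at most 1. So $W_2^2$ between the encoded laws equals the conditional risk, and the selection bound carries over.

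For generation, success under the reference law puts $\widehat G$ within $\sqrt{\epsilon_0}$ of that law in $W_2$. Under the random target, the triangle inequality then gives $W_2^2(\text{target},\widehat G)\ge\mathcal W_2(R)-2\sqrt{\epsilon_0}$. The proof of Theorem 3.4(a) applies with $\epsilon_0=\gamma^2$. ∎

### B.7 Proof of Theorem 4.1

**(a) and (b).** Let $\Theta_s$ consist of all averages of $s$ vectors from $\{0,\pm B\mathbf e_0,\dots,\pm B\mathbf e_K\}$. Then
$$
|\Theta_s|\le\min\{(s+1)^{2K+2},\,(2K+3)^s\}.
$$
Each $\beta\in\Theta$ is the mean of a distribution on these $2K+3$ vectors. Let $\widetilde\beta\in\Theta_s$ be the average of $s$ independent draws from that distribution. For every $v\in[-1,1]^{K+1}$, the variable $\widetilde\beta^Tv$ has mean $\beta^Tv$ and variance at most $B^2/s$.

At each $x$, couple $Y$ with $V=(1,Z^{(1)},\dots,Z^{(K)})$ so that $(Y,\beta^TV)$ is an optimal $W_2$ coupling. Taking $\widetilde\beta$ independent of $(Y,V)$ gives
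$$
\mathbb E\,\mathcal W_2(G_{\widetilde\beta})\le\mathcal W_2(G_\beta)+B^2/s .
$$
Also, $\mathbb E\,W_1(G_{\widetilde\beta}(x),G_\beta(x))\le B/\sqrt s$. Restricting to $\Theta_s$ therefore raises the infima of $\mathcal W_2$, $\mathcal W_1$ and $\Delta$ by at most $B^2/s$, $B/\sqrt s$ and $2B/\sqrt s$, respectively.

Rescale $[-B,B]$ to $[0,1]$, and apply Theorems 3.3 and 3.5 with $\mathcal L=\{W_1,W_2^2\}$, $L=2$ and $\omega=0$. The choice $s=n^2$ gives (a). The choice $s=\lceil(n/\log(2K+3))^{1/3}\rceil$ gives (b), which is trivial when $n<\log(2K+3)$.

**(c)** For generation, let the two sources be the two candidates of Theorem 3.4(a), built from an example supported in $[0,1]$. The family then contains both candidates, as $G_{\mathbf e_1}$ and $G_{\mathbf e_2}$, and the claim follows.

For selection, we must also rule out intermediate coefficients. Fix $\Gamma<5$. Let the sources on $[0,1)$ be the two candidates of Theorem 3.4(b), supported in $[0,1]$, with margin $\epsilon_0\le1$. Add one covariate value of probability $1-\theta$, at which the target and both sources are Bernoulli$(1/3)$. Then
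$$
\mathcal W_2(G_\beta)=(1-\theta)a(\beta)+\theta\,b(\beta),
$$
where $a$ is the risk at the added value and $b$ is the risk on $[0,1)$.

The function $a$ is continuous and vanishes only at $\mathbf e_1$ and $\mathbf e_2$. Indeed, two nonzero slopes produce at least three atoms, and no nonzero slope produces one atom. With a single nonzero slope, matching the unequal masses at 0 and 1 forces slope 1 and intercept 0. The function $b$ is $4B$-Lipschitz in $\|\cdot\|_1$ for every target, and $b(\mathbf e_k)\le1$.

Let $U$ be the union of the open $\ell_1$-balls of radius $\epsilon_0/(8B)$ around $\mathbf e_1$ and $\mathbf e_2$. By compactness, we can fix $\theta>0$, independently of $n$, such that $(1-\theta)a\ge6\theta$ on $\Theta\setminus U$.

Any estimator $\widehat\beta$ defines a selection rule for the original problem. Replace each observation, with probability $1-\theta$, by a simulated one at the added covariate. Then compute $\widehat\beta$ and return the index $\widehat k$ of the nearer of $\mathbf e_1,\mathbf e_2$. By Theorem 3.4(b), some target gives
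$$
b(\mathbf e_{\widehat k})>\Gamma\min_kb(\mathbf e_k)+\epsilon_0
$$
with probability at least $1/3$.

On this event there are two cases. If $\widehat\beta\notin U$, then $\mathcal W_2(G_{\widehat\beta})\ge6\theta$. If $\widehat\beta\in U$, then $b(\widehat\beta)\ge b(\mathbf e_{\widehat k})-\epsilon_0/2$. Since $\inf_\beta\mathcal W_2(G_\beta)\le\theta\min_kb(\mathbf e_k)\le\theta$, both cases give
$$
\mathcal W_2(G_{\widehat\beta})>\Gamma\inf_{\beta\in\Theta}\mathcal W_2(G_\beta)+\theta\epsilon_0/2 .
$$
The margin $\theta\epsilon_0/2$ does not depend on $n$, which completes the proof. ∎
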